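# A short convergence proof and a counterexample for regularized Tseng's type methods on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Ansari, Babu and Uddin stated that two regularized Tseng's type algorithms converge to the solution of a hierarchical variational inequality problem on every Hadamard manifold. This statement is false in that generality: we construct a smooth Hadamard surface on which all their hypotheses hold and both algorithms have an orbit of period two. We give a short proof of a corrected theorem, in which the stepsizes are restricted by a global bound on the Hessian of the squared distance to the solution. On flat manifolds, the only ones on which the original argument is valid, this is no additional restriction, and we recover the original statement with one hypothesis fewer. On an arbitrary Hadamard manifold, we prove convergence if the stepsizes are sufficiently small, depending on the data and the initial point, or if the solution is a cluster point of the iterates.

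**Mathematics Subject Classification** 49J40 · 47H05 · 47J25 · 53C20

## 1 Introduction

Variational inequalities on Hadamard manifolds go back to Németh [10], and the proximal point method for inclusions with monotone vector fields was developed by Li, López and Martín-Márquez [6].

Let $A$ be a set-valued vector field and $B,F$ be single-valued vector fields on a finite-dimensional Hadamard manifold $\mathbb M$. Put $\mathbb S=(A+B)^{-1}(\mathbf 0)$. The hierarchical variational inequality problem (in short, HVIP) reads:

$$\text{Find } \bar x\in\mathbb S \text{ such that } \langle F(\bar x),\exp_{\bar x}^{-1}x\rangle\ge 0,\quad\forall x\in\mathbb S. \tag{1}$$

In Hilbert spaces, Hieu et al. [3] solved (1) by adding a vanishing multiple $\alpha_nF$ to splitting methods, including that of Tseng [13]. Khammahawong et al. [4] formulated Tseng's method on Hadamard manifolds. Ansari, Babu and Uddin [1] combined the two ideas in Algorithms 1 and 2 below. Their main results, [1, Theorems 4.3 and 4.6], assert convergence on every Hadamard manifold.

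Their proof uses the inequality [1, Remark 2.8]

$$\langle v,\exp_x^{-1}z\rangle\le\langle v,\exp_x^{-1}y\rangle+\langle v,P_{x,y}\exp_y^{-1}z\rangle,\quad\forall v\in T_x\mathbb M,$$

where $P_{x,y}$ is parallel transport along the geodesic from $y$ to $x$. Applied to $\pm v$, it gives $\|\exp_x^{-1}z-\exp_x^{-1}y\|=d(y,z)$. It therefore holds for all $x,y,z$ only if $\mathbb M$ is flat. Kristály et al. [5] exposed hidden flatness assumptions of this kind in other works.

We show that the gap cannot be filled: **both theorems are false as stated, so no proof at full strength exists** (Theorem 4.1). We prove instead that, under the remaining hypotheses of [1] and without its condition $|\alpha_n-\alpha_{n+1}|/\alpha_n^2\to0$, both algorithms converge in each of the following cases:

- $\mathbb M$ is flat or, more generally, the stepsizes are compatible with a global Hessian bound (Theorem 3.3);
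- $\mathbb M$ is arbitrary and the solution is a cluster point of the iterates (Theorem 3.5 (a));
- $\mathbb M$ is arbitrary and the stepsizes lie below a threshold depending on the data and the initial point (Theorem 3.5 (b)).

The argument of [1], modeled on [3], constructs the zeros $x_\alpha$ of $A+B+\alpha F$, bounds them, estimates their variation, proves their convergence, and then shows that the iterates track them. Our proof of Theorem 3.3 omits all five steps. It consists of one inequality and one compactness argument, and needs neither a preliminary bound on the iterates nor a case distinction.

The ingredients have precedents. The basic estimate is Tseng's [13]. Direct comparison with the solution, for parameters that merely vanish and are not summable, is familiar from Maingé [8] and Saejung and Yotkaew [11]. Keeping the residual, divided by the parameter, inside the error term of Xu's lemma [14] is a device recalled from the literature on Halpern's type methods, and we do not claim it as new. Curvature-dependent upper laws of cosines were used by Zhang and Sra [15], and Martínez-Rubio et al. [9] confined extragradient iterates to a ball in order to control the resulting constant.

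Section 2 collects the tools. Section 3 states the algorithms and proves the convergence results. Section 4 contains the counterexample.

## 2 Tools from manifolds and preliminary results

We refer to [2, 12] for the geometry. In a Hadamard manifold, two points are joined by a unique geodesic, distance functions and balls are geodesic convex, and

$$d^2(x,z)\ge d^2(x,y)-2\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle+d^2(y,z). \tag{2}$$

**Definition 2.1** A vector field $T$, possibly set-valued, is *$\sigma$-strongly monotone*, where $\sigma>0$, if

$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le-\sigma d^2(x,y)\quad\text{whenever } u\in T(x),\ v\in T(y).$$

It is *monotone* if this holds with $\sigma=0$, and *maximal monotone* if, in addition, it has no proper monotone extension. A single-valued $T$ is *$L$-Lipschitz continuous* if $\|P_{y,x}T(x)-T(y)\|\le L\,d(x,y)$ for all $x,y$.

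**Proposition 2.2** *The following assertions hold.*

(a) [6] *A monotone vector field with domain $\mathbb M$ is maximal monotone if and only if its values are convex and its graph is closed in $T\mathbb M$.*

(b) [7] *If $T$ is maximal monotone with domain $\mathbb M$ and $\lambda>0$, then the resolvent $J^T_\lambda(x)=\{y:\exp_y^{-1}x\in\lambda T(y)\}$ is a single-valued nonexpansive mapping defined on all of $\mathbb M$.*

(c) [6] *The subdifferential of a continuous geodesic convex function $\mathbb M\to\mathbb R$ is maximal monotone with domain $\mathbb M$.*

(d) [10] *The variational inequality for a continuous vector field on a nonempty compact geodesic convex set has a solution.*

Throughout, the data satisfy the hypotheses of [1]:

**(H0)** $A$ is maximal monotone, $B$ is monotone and $L_1$-Lipschitz continuous, $F$ is $\sigma$-strongly monotone and $L_2$-Lipschitz continuous, all three have domain $\mathbb M$, and $\mathbb S\neq\emptyset$.

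*Remark 2.3* We recall why (1) has a unique solution. By Proposition 2.2 (a), $A+B$ has closed graph and is maximal monotone. By (b), $\mathbb S$ is the fixed point set of a nonexpansive mapping, and so is closed and geodesic convex. Fix $z\in\mathbb S$ and $R>\|F(z)\|/\sigma$. By (d), the variational inequality for $F$ on $\{x\in\mathbb S:d(x,z)\le R\}$ has a solution $\bar x$. Strong monotonicity gives $d(\bar x,z)\le\|F(z)\|/\sigma<R$, so $\bar x$ solves (1) by the convexity of $\mathbb S$. Strong monotonicity also gives uniqueness.

From now on, $\bar x$ denotes this solution. The function $h=\frac12d^2(\cdot,\bar x)$ is smooth, with gradient $-\exp_y^{-1}\bar x$ at $y$. For $R\in[0,\infty]$, put

$$K(R)=\sup\{\operatorname{Hess}h(v,v): v\in T_y\mathbb M,\ \|v\|=1,\ d(y,\bar x)\le R\}.$$

The function $K$ is nondecreasing, it is finite and continuous on $[0,\infty)$, and $K(0)=1$. If $\mathbb M$ is flat, then $K\equiv1$. If $y,z$ lie within distance $R$ of $\bar x$ and $K(R)<\infty$, Taylor's formula along the geodesic from $y$ to $z$ gives

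$$d^2(z,\bar x)\le K(R)\,d^2(z,y)-2\langle\exp_y^{-1}z,\exp_y^{-1}\bar x\rangle+d^2(y,\bar x). \tag{3}$$

**Lemma 2.4** [14] *Suppose that $a_n\ge0$, $\zeta_n\in[0,1]$ and $a_{n+1}\le(1-\zeta_n)a_n+\zeta_n\beta_n$ for all large $n$. If $\sum\zeta_n=\infty$ and $\limsup\beta_n\le0$, then $a_n\to0$.*

*Proof* For each $\tau>0$, we eventually have $(a_{n+1}-\tau)_+\le e^{-\zeta_n}(a_n-\tau)_+$. Hence $\limsup a_n\le\tau$. $\square$

## 3 Regularized Tseng's type methods and convergence results

Given $x_0\in\mathbb M$ and positive numbers $\alpha_n,\lambda_n$, both algorithms of [1] compute $y_n$ and $x_{n+1}$ from

$$\mathbf 0\in A(y_n)+P_{y_n,x_n}\big(B(x_n)+\alpha_nF(x_n)\big)-\frac1{\lambda_n}\exp_{y_n}^{-1}x_n, \tag{4}$$

$$x_{n+1}=\exp_{y_n}w_n,\qquad w_n=\lambda_n\big(P_{y_n,x_n}B(x_n)-B(y_n)\big). \tag{5}$$

Our results hold for every choice of $y_n$ in (4). Such a choice exists by Remark 3.6.

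**Algorithm 1** The stepsizes are prescribed and satisfy

**(H1)** $0<\inf\lambda_n\le\sup\lambda_n<1/L_1$.

**Algorithm 2** Choose $\lambda_0>0$, $\nu\in(0,1)$ and $q_n\ge0$ with $\sum q_n<\infty$, and set

$$\lambda_{n+1}=\min\left\{\frac{\nu\,d(x_n,y_n)}{\|P_{y_n,x_n}B(x_n)-B(y_n)\|},\ \lambda_n+q_n\right\},$$

where the quotient is read as $+\infty$ if its denominator vanishes.

The other conditions imposed in [1] are:

**(H2)** $\alpha_n\to0$;  **(H3)** $\sum\alpha_n\lambda_n=\infty$;  **(H4)** $|\alpha_n-\alpha_{n+1}|/\alpha_n^2\to0$.

In this section, the iterates come from either algorithm, and we assume (H0), (H2) and (H3), but not (H4). Write

$$t_n=\alpha_n\lambda_n,\qquad d_n=d(x_n,\bar x),\qquad r_n=d(y_n,\bar x),\qquad s_n=d(x_n,y_n).$$

Let $\theta_*=L_1\limsup\lambda_n$ for Algorithm 1 and $\theta_*=\nu$ for Algorithm 2. Then $0<\theta_*<1$, and

$$\inf\lambda_n>0,\qquad t_n\to0,\qquad \|w_n\|\le\theta s_n\ \text{ eventually, for each }\theta>\theta_*. \tag{6}$$

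This is immediate for Algorithm 1. For Algorithm 2, $\lambda_n\ge\min\{\lambda_0,\nu/L_1\}$ and $\lambda_n+\sum_{k\ge n}q_k$ is nonincreasing. Thus $\lambda_n$ has a positive finite limit, and (6) follows from $\|w_n\|\le\nu(\lambda_n/\lambda_{n+1})s_n$.

Finally, put $C=\sigma+2L_2^2/\sigma$ and, for a constant $c>0$,

$$\ell(y)=\langle F(\bar x),\exp_{\bar x}^{-1}y\rangle,\qquad b_n=-2\ell(y_n)-\frac\sigma2r_n^2-\frac{c}{t_n}s_n^2.$$

**Lemma 3.1** *Suppose that, for some $n$, the points $y_n,x_{n+1}$ lie within distance $R\in(0,\infty]$ of $\bar x$, that $\|w_n\|\le\theta s_n$, and that $\theta^2K(R)+Ct_n+c\le1$. Then*

$$d_{n+1}^2\le\Big(1-\frac\sigma2t_n\Big)d_n^2+t_nb_n. \tag{7}$$

*Proof* In $T_{y_n}\mathbb M$, let $u=\exp_{y_n}^{-1}x_n$, $e=\exp_{y_n}^{-1}\bar x$ and $g=P_{y_n,x_n}F(x_n)$. By (4) and (5),

$$v_n:=\frac{u-w_n}{\lambda_n}-\alpha_ng\in(A+B)(y_n). \tag{8}$$

Since $\mathbf 0\in(A+B)(\bar x)$, monotonicity gives $\langle v_n,e\rangle\le0$, that is,

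$$\langle u-w_n,e\rangle\le t_n\langle g,e\rangle. \tag{9}$$

By (2) and (3),

$$d_n^2\ge s_n^2-2\langle u,e\rangle+r_n^2,\qquad d_{n+1}^2\le\theta^2K(R)s_n^2-2\langle w_n,e\rangle+r_n^2.$$

Subtracting and using (9), we get

$$d_{n+1}^2\le d_n^2-(Ct_n+c)s_n^2+2t_n\langle g,e\rangle. \tag{10}$$

The Lipschitz continuity and strong monotonicity of $F$ yield

$$\begin{aligned}2\langle g,e\rangle&\le2L_2s_nr_n-2\sigma r_n^2-2\ell(y_n)\\&\le Cs_n^2-\frac\sigma2d_n^2-\frac\sigma2r_n^2-2\ell(y_n),\end{aligned}$$

because $2L_2s_nr_n\le\frac{2L_2^2}\sigma s_n^2+\frac\sigma2r_n^2$ and $\frac12d_n^2\le r_n^2+s_n^2$. Substitution in (10) gives (7). $\square$

**Lemma 3.2** *For every $c>0$, we have $\limsup b_n\le0$.*

*Proof* Otherwise, there are $\tau>0$ and a subsequence along which

$$\tau+\frac\sigma2r_n^2+\frac c{t_n}s_n^2\le-2\ell(y_n)\le2\|F(\bar x)\|\,r_n. \tag{11}$$

Along this subsequence $r_n$ is bounded, and hence $s_n^2=O(t_n)\to0$. After a further extraction, $x_n$ and $y_n$ tend to a common limit $y$. The vectors in (8) satisfy

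$$\|v_n\|\le(\lambda_n^{-1}+L_1)s_n+\alpha_n\|F(x_n)\|\to0.$$

As $A+B$ has closed graph, $y\in\mathbb S$, and so $\ell(y)\ge0$ by (1). But (11) gives $\ell(y)\le-\tau/2$, a contradiction. $\square$

**Theorem 3.3** *Assume (H0), (H2) and (H3), and let $\{x_n\}$ be generated by Algorithm 1 or 2. If $\theta_*^2K(\infty)<1$, then $x_n\to\bar x$. In particular, $x_n\to\bar x$ whenever $\mathbb M$ is flat.*

*Proof* Choose $\theta>\theta_*$ and $c>0$ with $\theta^2K(\infty)+2c\le1$. By (6) and Lemma 3.1 with $R=\infty$, inequality (7) holds for all large $n$. Lemmas 3.2 and 2.4 give $d_n\to0$. $\square$

Without a global Hessian bound, the same proof applies once the iterates are confined to a ball.

**Lemma 3.4** *Let $\rho,c>0$ and $\theta\in(0,1)$ satisfy $\theta^2K\big(\frac{7\rho}{1-\theta}\big)+2c\le1$. Suppose that $d_N\le\rho$ and that, for all $n\ge N$,*

$$\|w_n\|\le\theta s_n,\qquad Ct_n\le c,\qquad t_n\big(\|F(\bar x)\|+L_2\rho\big)\le\rho,\qquad b_n\le\frac\sigma2\rho^2. \tag{12}$$

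*Then $x_n\to\bar x$.*

*Proof* Let $n\ge N$ and $d_n\le\rho$, and let $u,e,g$ be as above. Then $\|e-u\|\le\rho$ by (2), and $t_n\|g\|\le\rho$ by (12). Inequality (9), which needs only monotonicity, gives

$$r_n^2=\langle e-u,e\rangle+\langle u-w_n,e\rangle+\langle w_n,e\rangle\le(2\rho+\theta s_n)r_n.$$

Since $s_n\le r_n+\rho$, we obtain $r_n\le\frac{3\rho}{1-\theta}$ and $d_{n+1}\le r_n+s_n\le\frac{7\rho}{1-\theta}$. Lemma 3.1 now gives (7). As $\sigma t_n\le c<1$ and $b_n\le\sigma\rho^2/2$, it follows that $d_{n+1}\le\rho$. By induction, (7) holds for all $n\ge N$, and Lemmas 3.2 and 2.4 apply. $\square$

**Theorem 3.5** *Assume (H0), (H2) and (H3) on an arbitrary Hadamard manifold, and let $\{x_n\}$ be generated by Algorithm 1 or 2.*

(a) *If $\bar x$ is a cluster point of $\{x_n\}$, then $x_n\to\bar x$.*

(b) *There is $\lambda^*>0$, depending only on $\mathbb M$, the data in (H0), $x_0$ and $\sup\alpha_n$, such that $x_n\to\bar x$ whenever $\sup\lambda_n\le\lambda^*$. For Algorithm 2, it suffices that $\lambda_0+\sum q_n\le\lambda^*$.*

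*Proof* (a) Fix $\theta\in(\theta_*,1)$. Since $K(R)\to1$ as $R\to0$, we can choose $\rho,c>0$ with $\theta^2K\big(\frac{7\rho}{1-\theta}\big)+2c\le1$. By (6) and Lemma 3.2, (12) holds for all large $n$. Also, $d_N\le\rho$ for arbitrarily large $N$. Apply Lemma 3.4.

(b) Take $\rho>\max\{d_0,2\|F(\bar x)\|/\sigma\}$, $\theta=\frac12K(14\rho)^{-1/2}$ and $c=\frac14$. For every $n$,

$$b_n\le2\|F(\bar x)\|r_n-\frac\sigma2r_n^2\le\frac{2\|F(\bar x)\|^2}\sigma\le\frac\sigma2\rho^2.$$

Since $\|w_n\|\le\lambda^*L_1s_n$ and $t_n\le\lambda^*\sup_k\alpha_k$, the other conditions in (12) hold for every $n$ if $\lambda^*$ is small enough. Apply Lemma 3.4 with $N=0$. $\square$

*Remark 3.6* Inclusion (4) has the form

$$\exp_y^{-1}x-\lambda P_{y,x}v\in\lambda A(y),\qquad v\in T_x\mathbb M. \tag{13}$$

Let $y,y'$ solve it for vectors $v,v'$, respectively. Two applications of (2), followed by the monotonicity of $A$, give

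$$d^2(y,y')\le\langle\exp_y^{-1}x,\exp_y^{-1}y'\rangle+\langle\exp_{y'}^{-1}x,\exp_{y'}^{-1}y\rangle\le\lambda(\|v\|+\|v'\|)\,d(y,y'). \tag{14}$$

For $\tau\in[0,1]$, the solutions for the vector $\tau v$ are the fixed points of the continuous mapping $y\mapsto J_\lambda^A\big(\exp_y(\exp_y^{-1}x-\tau\lambda P_{y,x}v)\big)$. This mapping is constant for $\tau=0$, and (14) bounds its fixed points uniformly in $\tau$. By homotopy invariance of the Brouwer degree, (13) has a solution.

## 4 A counterexample

**Theorem 4.1** *There exist a smooth Hadamard surface, vector fields satisfying (H0), parameters satisfying (H1)–(H4), and an initial point for which Algorithms 1 and 2 generate the same sequence $\{x_n\}$, alternating between two distinct points. At every step, $y_n$ is the only solution of (4).*

The surface is a cone of total angle $2\pi+\varepsilon$ with a smoothed tip, and the points $x_0,y_0,x_1,y_1$ form a quadrilateral around the tip.

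*Proof* Throughout, $\varepsilon>0$ is sufficiently small, $k=1+\varepsilon/(2\pi)$ and $\lambda=1-\varepsilon^2$.

*Step 1: The surface and the fields $B,F$.* Fix a smooth convex function $\chi$ on $[0,\infty)$ that vanishes near $0$ and equals $r-\frac14$ for $r\ge\frac12$. Let $\mathbb M$ be $\mathbb R^2$ with the metric given in polar coordinates by

$$dr^2+f(r)^2d\varphi^2,\qquad f(r)=r+(k-1)\chi(r).$$

This metric is smooth and complete, and its curvature is $-f''/f\le0$. Thus $\mathbb M$ is a Hadamard surface.

Let $\mathcal R$ be the rotation of the tangent planes by $\pi/2$, which is parallel, and set

$$F=k^{-1}f(r)\,\partial_r,\qquad B=-\mathcal RF.$$

Both fields are smooth, with $\nabla_vF=(f'/k)v$ and $\nabla_vB=-(f'/k)\mathcal Rv$. Since $1\le f'\le k$, integration along geodesics shows that $F$ is $k^{-1}$-strongly monotone, $B$ is monotone, and both are $1$-Lipschitz continuous.

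A complex number $z$ with $|z|>\frac12$, together with a choice of $\arg z\in\mathbb R$, determines a point of $\mathbb M$ through

$$f(r)=k|z|,\qquad\varphi=k^{-1}\arg z.$$

Here $r\ge|z|>\frac12$, so $f'(r)=k$, and this correspondence is an orientation-preserving local isometry. In the coordinate $z$, straight segments are geodesics, parallel transport along them is the identity, and

$$F(z)=z,\qquad B(z)=-iz.$$

Increasing the argument by $2\pi+\varepsilon$ at fixed modulus gives the same point of $\mathbb M$.

*Step 2: A closed quadrilateral.* Put $\eta_0=-5-i$, $\eta_1=3-i$, and

$$\xi_0=\frac{(1+i\lambda)(\eta_1-i\lambda\eta_0)}{e^{i\varepsilon}+\lambda^2},\qquad\xi_{j+1}=\eta_j-i\lambda(\xi_j-\eta_j)\quad(j=0,1). \tag{15}$$

Then $\xi_2=(1+i\lambda)(\eta_1-i\lambda\eta_0)-\lambda^2\xi_0=e^{i\varepsilon}\xi_0$. Expanding in $\varepsilon$, we find

$$\begin{aligned}\xi_0&=-1+3i+\tfrac\varepsilon2(3+i)+O(\varepsilon^2),\\ \xi_1&=-1-5i+\tfrac\varepsilon2(1-3i)+O(\varepsilon^2),\\ \xi_2&=-1+3i-\tfrac\varepsilon2(3+i)+O(\varepsilon^2).\end{aligned} \tag{16}$$

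For $\varepsilon=0$, the polygonal path $\xi_0\eta_0\xi_1\eta_1\xi_2$ is a square that winds once counterclockwise around $0$ and stays in $|z|\ge\sqrt2$. For small $\varepsilon$, the path therefore stays in $|z|>\frac12$, and a continuous argument along it increases by exactly $2\pi+\varepsilon$. With this argument, it defines a geodesic polygon $X_0Y_0X_1Y_1X_2$ in $\mathbb M$ with $X_2=X_0$. Moreover, $X_0\ne X_1$, because $|\xi_0|\ne|\xi_1|$.

We identify tangent vectors along this path with complex numbers. By (15), if $x_n=X_j$, $y_n=Y_j$ and $\lambda_n=\lambda$, then (5) gives $x_{n+1}=X_{j+1}$. For these points, (4) reads

$$a_j-\alpha_n\xi_j\in A(Y_j),\qquad a_j:=\frac{\xi_j-\eta_j}\lambda+i\xi_j=\frac{\xi_j-\xi_{j+1}}\lambda+i\eta_j. \tag{17}$$

By (16), $\operatorname{Re}a_0=1+\varepsilon+O(\varepsilon^2)$ and $\operatorname{Re}a_1=1+2\varepsilon+O(\varepsilon^2)$. Hence $\beta=1+\frac32\varepsilon$ satisfies

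$$1<\operatorname{Re}a_0<\beta<\operatorname{Re}a_1. \tag{18}$$

*Step 3: The field $A$.* For $m>0$, let $A$ be the subdifferential of

$$(m+\beta)\,d(\cdot,Y_0)+m\,d(\cdot,Y_1).$$

By Proposition 2.2 (c), it is maximal monotone with domain $\mathbb M$.

The solid triangle $\eta_0\xi_1\eta_1$ lies in the half-plane $\operatorname{Im}z\le-1$, so our branch of the argument extends over it. Consequently, the horizontal segment $[\eta_0,\eta_1]$ represents the geodesic from $Y_0$ to $Y_1$. The gradient of $d(\cdot,Y_1)$ at $Y_0$ is thus $-1$, and that of $d(\cdot,Y_0)$ at $Y_1$ is $1$. The subdifferential of $d(\cdot,Y_j)$ at $Y_j$ is the closed unit disc. Therefore,

$$A(Y_0)\supseteq\{a:|a+m|<m+\beta\},\qquad A(Y_1)\supseteq\{a:|a-m-\beta|<m\}.$$

As $m\to\infty$, these open discs increase to the half-planes $\operatorname{Re}a<\beta$ and $\operatorname{Re}a>\beta$, respectively. By (18), we can fix $m$ so that the first disc contains both $a_0$ and $-B(Y_0)=1-5i$, and the second contains $a_1$. Then $Y_0\in\mathbb S$, so (H0) holds with $L_1=L_2=1$. As the discs are open, there is $\delta\in(0,1)$ such that (17) holds for $j=0,1$ whenever $0\le\alpha_n\le\delta$.

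*Step 4: The orbit.* Take $x_0=X_0$, $\lambda_n=\lambda$ and $\alpha_n=\delta/\sqrt{n+1}$. Conditions (H1)–(H4) hold, and by Steps 2 and 3,

$$x_n=X_{n\bmod2},\qquad y_n=Y_{n\bmod2}$$

satisfy (4) and (5). Along this orbit, $\|P_{y_n,x_n}B(x_n)-B(y_n)\|=d(x_n,y_n)>0$. Algorithm 2 with $\lambda_0=\nu=\lambda$ and any admissible $\{q_n\}$ therefore keeps $\lambda_n=\lambda$ and has the same orbit.

*Step 5: Uniqueness of $y_n$.* Along the orbit, (4) is (13) with $x=X_j$ and $\|v\|\le2|\xi_j|\le12$. The points $X_j,Y_j$ lie in $\{r\le6\}$, and $Y_j$ is a solution. By (14), every solution lies in the geodesic ball $D=\{r\le30\}$.

The field $V(y)=\lambda P_{y,x}v-\exp_y^{-1}x$ depends smoothly on $(\varepsilon,x,v,y)$, up to $\varepsilon=0$. At $\varepsilon=0$ it equals $v+y-x$, whose derivative in $y$ is the identity. By compactness, for all small $\varepsilon$ we have $\langle\nabla_wV,w\rangle\ge\frac12\|w\|^2$ on $D$, uniformly for $x\in\{r\le6\}$ and $\|v\|\le12$. This restriction on $\varepsilon$ does not involve $m$ or $\delta$. Since $D$ is geodesic convex, $\lambda A+V$ is strongly monotone on $D$, and so has at most one zero there. Hence $Y_j$ is the only solution of (4). $\square$
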